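\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A context length threshold for deep attention]{A sharp context length threshold for the mean-field limit of deep softmax attention in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

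\subjclass[2020]{68T07, 60K35, 60B20, 60E15}
\keywords{Self-attention, Token sample complexity, Interacting particle systems, Mean-field limit, Concentration of measure}

\begin{abstract}
We study how many tokens a multi-layer softmax transformer needs to be close to its infinite-context limit when the embedding dimension $d$ is large. For a class of networks of any fixed depth whose attention logits have standard deviation at most $\beta$, we show that the critical context length is $d\exp((2\beta+o(1))\sqrt{\log d})$. Above this length, the relative error with $n$ tokens has the optimal order $\sqrt{d/n}$. Below it, the error of an explicit two-layer network diverges, although $n\gg d$ suffices for one layer. As an application, we determine the context length from which deep softmax attention on Gaussian tokens can be replaced by linear attention.
\end{abstract}

\maketitle

\section{Introduction}
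Self-attention \cite{Vaswani} updates a token $x\in\R^d$ with a weighted average of the tokens in its context. If the context is described by a probability measure $\mu$, this average is
\begin{equation}\label{eq:att}
\frac{\int y\exp(d^{-1/2}\langle Ax,y\rangle)\,\mathrm{d}\mu(y)}{\int \exp(d^{-1/2}\langle Ax,y\rangle)\,\mathrm{d}\mu(y)},
\end{equation}
where $A$ is the product of the key and query matrices. A transformer evaluates \eqref{eq:att} at the empirical measure of $n$ tokens. Much of the theory evaluates it at the law of the tokens instead, because this infinite-context, or mean-field, model is easier to analyse. The number of tokens needed for the two models to agree is called the \emph{token sample complexity} \cite{BLPV}. It has been studied for $n\to\infty$ with $d$ fixed. Here we determine how it grows with $d$.

One layer needs $n\gg d$ tokens. We will show that a second layer can raise this requirement by a factor $\exp(\Theta(\sqrt{\log d}))$, which exceeds every power of $\log d$. We will identify the constant in the exponent and prove that further layers do not increase it.

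\subsection{Token sample complexity in high dimension}
We consider tokens with coordinates of order one and matrices $A$ of bounded operator norm. The logit $d^{-1/2}\langle Ax,y\rangle$ of two independent centred tokens is then of order one, which is the purpose of the usual factor $d^{-1/2}$. The logit of two aligned tokens can be of order $\sqrt d$. Worst-case estimates for \eqref{eq:att} therefore lose factors $\exp(c\sqrt d)$.

In the first layer the tokens are independent, and \eqref{eq:att} is a self-normalised importance sampling estimator. In later layers every token contains a small multiple of every other token, so they are partly aligned. The question is when the exponential function amplifies this alignment.

\subsection{Literature review}
Attention was formulated as a map on measures in \cite{Vuckovic,Sander}. Mean-field limits for compactly supported tokens are proved in \cite{GLPR,CACP}. Their constants depend on the radius of the support, and the worst-case Lipschitz constant of attention on measures is exponential in the squared radius \cite{CAP}. Fluctuations around the limit are studied in \cite{CLT}, and non-compact laws for a Gaussian-kernel variant in \cite{NGA}. On Gaussian measures, \eqref{eq:att} is affine in $x$ \cite{CACP}. This connects softmax attention to the linear attention used in the theory of in-context learning \cite{Oswald,Ahn}.

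The closest works are \cite{BLPV} and \cite{BB}. For sub-Gaussian tokens, Bohbot, Letrouit, Peyr\'e and Vialard \cite{BLPV} prove that the attention map converges uniformly on balls at rate $n^{-1/2}$, with a prefactor that contains $5^{d/2}$. They deduce slower rates for moments of the output and extend their bounds to compositions of layers. Boursier and Boyer \cite{BB} bound the mean squared error of one layer by $c_1n^{-c_2}\log n$, where $c_1$ and $c_2$ depend on $d$ and on the weights. These results leave open whether polynomially many tokens in $d$ suffice for a deep network.

For $n$ proportional to $d$, spectra of attention matrices with random weights are studied in \cite{NNT,HCK}. Attention is known to concentrate on few tokens when the scale of the logits grows with $n$ \cite{GG,CLPR}. The concentration that we find occurs at every fixed scale and is caused by depth.

Our proof couples the tokens to independent particles with the same initial values. This device is classical \cite{Sznitman}. We use it as in the analysis of deterministic ensemble transforms in \cite{BPR}, separating a stability term from the sampling error of the independent particles. Treating data and features as Lipschitz images of Gaussian vectors follows \cite{LC}. Lemma \ref{lem:tails} is a tail version of the central limit phenomenon for inner products \cite{JLV}, and its proof uses a Gaussian covariance identity as in \cite{Chatterjee}.

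\subsection{Outline and our contribution}
We prove matching upper and lower bounds on the token sample complexity of deep attention in high dimension. The main idea is to propagate two properties together. If the attention matrices are spread out, then the tokens are Lipschitz functions of the input. If the tokens are Lipschitz functions of the input, then concentration and permutation symmetry force the next attention matrices to be spread out. No randomness of the weights is used.

Section \ref{sec:model} describes the networks. Section \ref{sec:theory} introduces their mean-field limit and states the upper bound, Theorem \ref{thm:upper}, and the lower bound, Theorem \ref{thm:lower}. Section \ref{sec:linear} applies them to linear attention. Complete proofs are given in the appendices.

\section{Particle system formulations}\label{sec:model}
We store tokens $x_1,\dots,x_n\in\R^d$ as the rows of $X\in\R^{n\times d}$. The Euclidean, operator and Frobenius norms are written $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\Fr$. For $A\in\R^{d\times d}$, the logits $S(X)$, the weights $W(X)$ and the attention matrix $P(X)$ are
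\[
S_{ij}=\frac{\langle Ax_i,x_j\rangle}{\sqrt d},\qquad
W_{ij}=\begin{cases}e^{S_{ij}},&i\ne j,\\ \chi e^{S_{ii}},&i=j,\end{cases}\qquad
P_{ij}=\frac{W_{ij}}{\sum_kW_{ik}}.
\]
The choice $\chi=1$ gives standard attention. For $\chi=0$, each token attends to the other tokens only. We put $U=n^{-1}\one\one^\T$.

\subsection{Deep multi-head attention}
A network with $L$ layers and $H$ heads computes $X_{\ell+1}=\mathcal T_\ell(X_\ell)$, where
\begin{equation}\label{eq:net}
x_{\ell+1,i}=\phi_\ell\Big(x_{\ell,i}+\sqrt d\sum_{h=1}^HV_{\ell h}\sum_{j=1}^nP^{\ell h}_{ij}(X_\ell)\,x_{\ell,j}\Big),\qquad 0\le\ell<L.
\end{equation}
Here $P^{\ell h}$ is the attention matrix for $A=A_{\ell h}$, and $\phi_\ell:\R^d\to\R^d$ collects the normalisation and feed-forward steps. The input is $x_{0,i}=\psi_0(z_i)$ with independent $z_i\sim\mathcal N(0,I_d)$. These vectors form the rows of a matrix $Z$.

\begin{assumption}\label{ass}
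For a constant $K\ge1$, the following hold.
\begin{enumerate}[(i)]
\item The maps $\psi_0$ and $\phi_\ell$ are odd and $K$-Lipschitz.
\item The numbers $L$, $H$, $\|A_{\ell h}\|$, $\|V_{\ell h}\|$ and $\|\sqrt d\sum_hV_{\ell h}\|$ are at most $K$.
\item Either $\chi=0$, or $\chi=1$ and $\langle A_{\ell h}x,x\rangle\le0$ for all $x,\ell,h$.
\end{enumerate}
\end{assumption}

Condition (i) admits centred Gaussian tokens with bounded covariance and uniform tokens on a centred cube. It also admits the normalisation $x\mapsto x/\sqrt{c+|x|^2/d}$ with fixed $c>0$, and feed-forward maps with bounded weights, no biases and an odd Lipschitz activation.

\begin{remark}
With logits of order one, the average \eqref{eq:att} differs from the mean of $\mu$ by a vector of length $O(1)$, whereas tokens have length of order $\sqrt d$. The factor $\sqrt d$ in \eqref{eq:net} is thus the scale at which attention acts on the tokens to leading order. The last bound in (ii) says that the layer does not amplify the mean of the tokens by an unbounded factor. It holds when uniform attention is subtracted, as in \cite{Noci,NNT}, and for pairs of heads with opposite value matrices. It also holds whenever the matrices $\sqrt d\,V_{\ell h}$ are bounded.
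\end{remark}

\begin{remark}
Some condition like (iii) is necessary. For $\chi=1$, $A=I$ and standard Gaussian tokens, $S_{ii}$ is close to $\sqrt d$. Every token then attends almost only to itself as long as $\log n=o(\sqrt d)$.
\end{remark}

\subsection{A two-layer example}\label{sec:example}
Fix $\beta>0$ and put $\gamma=2/\beta$. Take $\chi=1$ and $L=H=2$, and let $\psi_0,\phi_0,\phi_1$ be the identity. In both layers, use the heads $(A,V)=(-\beta I,\gamma I)$ and $(A,V)=(0,-\gamma I)$. Then
\begin{equation}\label{eq:example}
X_{\ell+1}=X_\ell+\gamma\sqrt d\,\big(P(X_\ell)-U\big)X_\ell,\qquad X_0=Z,
\end{equation}
where $P$ belongs to the first head. This network satisfies Assumption \ref{ass} with $K=\max\{2,\beta,\gamma\}$.

\section{Theoretical results on the mean-field limit}\label{sec:theory}
In the mean-field system each token attends to its own law. Set $y_{0,i}=x_{0,i}$ and $\Lambda_\ell(a)=\log\E e^{\langle a,y_{\ell,1}\rangle}$. The average \eqref{eq:att} equals $\nabla\Lambda_\ell(Ax/\sqrt d)$, so the limit of \eqref{eq:net} is
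\begin{equation}\label{eq:mf}
y_{\ell+1,i}=\phi_\ell\Big(y_{\ell,i}+\sqrt d\sum_hV_{\ell h}\nabla\Lambda_\ell\big(A_{\ell h}y_{\ell,i}/\sqrt d\big)\Big).
\end{equation}
The rows $y_{\ell,i}$ of $Y_\ell$ are independent and identically distributed. We measure the root mean square error per coordinate,
\[
\Err_\ell=\frac{\|X_\ell-Y_\ell\|_\Fr}{\sqrt{nd}}.
\]
Positive constants $C,c$ depend only on $K$ and on the parameters $\beta,\eps$ below. An event holds \emph{with high probability} if its probability tends to one as $d\to\infty$, uniformly over the networks and the values of $n$ under consideration.

\subsection{Properties of the mean-field system}
Let $\B=\{z\in\R^d:|z|\le2\sqrt d\}$. We call a continuous map $\psi:\R^d\to\R^d$ \emph{tame} if it is odd, satisfies $|\psi(z)|\le C|z|$, and is $C$-Lipschitz on $\B$.

\begin{proposition}\label{prop:mf}
Under Assumption \ref{ass}, the system \eqref{eq:mf} is well defined, and $y_{\ell,i}=\psi_\ell(z_i)$ for tame maps $\psi_\ell$.
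\end{proposition}

The proof is in Appendix \ref{app:mf}. Let $\Sigma_\ell$ be the covariance of $y_{\ell,1}$. Our threshold depends on a bound $\beta^2$ for the variance of the limiting logits:
\begin{equation}\label{eq:beta}
\E\,S^{\ell h}_{12}(Y_\ell)^2=\frac1d\operatorname{tr}\big(A_{\ell h}\Sigma_\ell A_{\ell h}^\T\Sigma_\ell\big)\le\beta^2\qquad\text{for all }\ell,h.
\end{equation}
By Proposition \ref{prop:mf} and Lemma \ref{lem:mgf}, this always holds for some $\beta$ depending only on $K$.

If $\psi_0$ is linear and every $\phi_\ell$ is the identity, then the laws stay Gaussian, $\nabla\Lambda_\ell(a)=\Sigma_\ell a$, and \eqref{eq:mf} becomes
\begin{equation}\label{eq:gauss}
y_{\ell+1,i}=\Big(I+\sum_hV_{\ell h}\Sigma_\ell A_{\ell h}\Big)y_{\ell,i}.
\end{equation}
For the network \eqref{eq:example} this gives $Y_1=-Z$ and $Y_2=Z$. Its mean-field limit is therefore the identity map, and \eqref{eq:beta} holds with the $\beta$ of Section \ref{sec:example}.

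\subsection{Statement of results}
We begin with one layer.

\begin{proposition}\label{prop:one}
Let $d\le n\le\exp(d^{1/3})$. Under Assumption \ref{ass},
\[
\Prob\big(\Err_1>r\sqrt{d/n}\big)\le Cr^{-2}+o(1)\qquad\text{for all }r>0.
\]
For the network \eqref{eq:example}, $\Err_1\ge c\sqrt{d/n}$ with high probability.
\end{proposition}

Thus $\sqrt{d/n}$ is the best possible rate. Our main theorem shows that it is attained at every fixed depth once the context is slightly superlinear in $d$.

\begin{theorem}\label{thm:upper}
Fix $K\ge1$ and $\beta,\eps>0$. Suppose that Assumption \ref{ass} and \eqref{eq:beta} hold, and that
\begin{equation}\label{eq:range}
d\exp\big((2\beta+\eps)\sqrt{\log d}\big)\le n\le\exp(d^{1/3}).
\end{equation}
Then $\Err_L\le C\sqrt{d/n}$ with high probability.
\end{theorem}

\begin{proof}[Proof sketch]
Write
\[
X_{\ell+1}-Y_{\ell+1}=\big[\mathcal T_\ell(X_\ell)-\mathcal T_\ell(Y_\ell)\big]+\big[\mathcal T_\ell(Y_\ell)-Y_{\ell+1}\big].
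\]
The second bracket is a sampling error of independent particles, and its Frobenius norm is of order $d$. For the first, we show that $\mathcal T_\ell$ is $C$-Lipschitz on a set of regular configurations. The main requirements for regularity are $\|P-U\|\le C/\sqrt d$ and $\max_{ij}W_{ij}\ll n/d$. The largest logit of $Y_\ell$ is at most about $2\beta\sqrt{\log n}$, so \eqref{eq:range} gives the second requirement for $Y_\ell$.

We prove regularity of the dependent tokens $X_\ell$ by induction. If the earlier layers are regular, then $X_\ell$ is a Lipschitz function of $Z$, and its $i$th row depends only weakly on the rows $z_j$ with $j\ne i$. Gaussian concentration conditional on $z_i$ then shows that the logits of $X_\ell$ and $Y_\ell$ are uniformly close. Concentration also controls the truncated weight matrix in operator norm, and permutation symmetry identifies its expectation. The full proof is in Appendix \ref{app:upper}.
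\end{proof}

The induction yields the following a priori bounds.

\begin{proposition}\label{prop:apriori}
Under the hypotheses of Theorem \ref{thm:upper}, with high probability, every layer and head satisfies
\[
\max_{i\ne j}\big|S^{\ell h}_{ij}(X_\ell)-S^{\ell h}_{ij}(Y_\ell)\big|=o(1),\qquad \|P^{\ell h}(X_\ell)-U\|\le\frac C{\sqrt d}.
\]
\end{proposition}

The constant $2\beta$ in \eqref{eq:range} cannot be lowered.

\begin{theorem}\label{thm:lower}
Fix $\beta>0$ and $0<\eps<2\beta$, and consider the network \eqref{eq:example} with $n\ge d$.
\begin{enumerate}[(i)]
\item If $n\le d\exp((2\beta-\eps)\sqrt{\log d})$, then $\Err_2\ge d^{\,c}$ with high probability.
\item If $n\le d\exp((\sqrt2\beta-\eps)\sqrt{\log d})$, then with high probability all but $o(n)$ indices $i$ satisfy
\[
\max_jP_{ij}(X_1)\ge1-\frac1n\qquad\text{and}\qquad|x_{2,i}-y_{2,i}|\ge cd.
\]
\end{enumerate}
\end{theorem}

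\begin{proof}[Proof sketch]
The first layer adds $\gamma\sqrt d\,P_{ij}z_j$ to token $i$. This vector is much shorter than the token, but it is aligned with token $j$. It raises the next logit of the pair by a multiple of $(d/n)e^{S_{ij}}$. Once this is much larger than $\log n$, the second layer directs all attention of token $i$ to one token. The largest logit overall is about $2\beta\sqrt{\log n}$, and the largest in a typical row is about $\sqrt2\beta\sqrt{\log n}$. The full proof is in Appendix \ref{app:lower}.
\end{proof}

\begin{remark}
Layers with zero value matrices can be appended to \eqref{eq:example}, so the threshold is the same for every fixed $L\ge2$. Part (ii) shows that its order $d\exp(\Theta(\sqrt{\log d}))$ does not come from the sensitivity of $\Err_L$ to a few outliers.
\end{remark}

\section{Application to linear attention}\label{sec:linear}
The linear attention network with the same weights is
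\[
\hat x_{\ell+1,i}=\Big(I+\sum_hV_{\ell h}\hat\Sigma_\ell A_{\ell h}\Big)\hat x_{\ell,i},\qquad\hat\Sigma_\ell=\frac1n\hat X_\ell^\T\hat X_\ell,\qquad\hat X_0=X_0.
\]
Our results show when it is a valid proxy for the softmax network.

\begin{corollary}
Suppose that $\psi_0$ is linear and every $\phi_\ell$ is the identity. Under the hypotheses of Theorem \ref{thm:upper}, with high probability,
\[
\frac{\|X_L-\hat X_L\|_\Fr}{\sqrt{nd}}\le C\sqrt{d/n}.
\]
In the setting of Theorem \ref{thm:lower}(i), the left-hand side tends to infinity in probability.
\end{corollary}

\begin{proof}
For all $n\ge d$, we have $\|\hat\Sigma_0-\Sigma_0\|\le C\sqrt{d/n}$ with high probability \cite[Section 4.7]{Vershynin}. Moreover, $\hat x_{\ell,i}=\hat M_\ell x_{0,i}$, where $\hat M_0=I$ and
\[
\hat M_{\ell+1}=\Big(I+\sum_hV_{\ell h}\hat M_\ell\hat\Sigma_0\hat M_\ell^\T A_{\ell h}\Big)\hat M_\ell.
\]
By \eqref{eq:gauss}, $y_{\ell,i}=M_\ell x_{0,i}$, where $M_\ell$ obeys the same recursion with $\Sigma_0$. The recursion is Lipschitz in operator norm on bounded sets. Hence $\|\hat M_L-M_L\|\le C\sqrt{d/n}$, and $\|\hat X_L-Y_L\|_\Fr\le C\sqrt{d/n}\,\|X_0\|_\Fr\le Cd$. Both claims follow from the triangle inequality.
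\end{proof}

In particular, deep linear attention reaches the common limit as soon as $n\gg d$. Deep softmax attention can need more than $d\log^kd$ tokens for every $k$.

\section{Conclusions}
For the networks of Assumption \ref{ass} with at least two layers, the worst-case token sample complexity is $d\exp((2\beta+o(1))\sqrt{\log d})$, and the error above this length has order $\sqrt{d/n}$. The threshold is set by the largest attention weight, which acts on the logit of the same pair in the next layer. Particular networks may need fewer tokens. Our constants depend on the depth, and we have not treated growing depth, causal masks or token laws without symmetry.

\appendix

\section{Preliminary lemmas}
We use the following standard facts \cite{BLM,Vershynin}. If $g$ is a standard Gaussian vector and $f$ is $\kappa$-Lipschitz, then
\[
\Prob(f(g)>\E f+\kappa r)\le e^{-r^2/2},\qquad\operatorname{Var}f\le\E|\nabla f|^2\le\kappa^2.
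\]
In particular, $\Prob(|z_1|>r)\le e^{-r^2/8}$ for $r\ge2\sqrt d$. Hence $Z\in\B^n$ with high probability when $n\le\exp(d^{1/3})$. The unit sphere of $\R^m$ has an $\eta$-net with at most $(1+2/\eta)^m$ points.

\begin{lemma}\label{lem:conc}
Let $g$ be a standard Gaussian vector, let $\Prob(g\in\Omega)\ge1/2$, and let $f:\Omega\to\R$ be $\kappa$-Lipschitz. Then
\[
\Prob\big(g\in\Omega,\ |f(g)-\E[f\mid\Omega]|>\kappa(2+r)\big)\le2e^{-r^2/2}.
\]
\end{lemma}

\begin{proof}
The function $\tilde f(x)=\inf_{y\in\Omega}\{f(y)+\kappa|x-y|\}$ is a $\kappa$-Lipschitz extension of $f$. It satisfies $|\E[f\mid\Omega]-\E\tilde f|\le2\E|\tilde f-\E\tilde f|\le2\kappa$. Apply Gaussian concentration to $\tilde f$.
\end{proof}

The next lemma lets us condition on any one token without losing a factor $n$ in a union bound.

\begin{lemma}\label{lem:sections}
Let $\Omega\subset\R^{n\times d}$ be invariant under row permutations, with $p=\Prob(Z\notin\Omega)\le1/8$. Call $z\in\R^d$ bad if $\Prob(Z\in\Omega\mid z_1=z)<1/2$. Then the probability that some row of $Z$ is bad is at most $8p$.
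\end{lemma}

\begin{proof}
The number $N$ of bad rows is binomial. With $m=\E N$, symmetry and the Cauchy--Schwarz inequality give
\[
m/2\le\E[N;\,Z\notin\Omega]\le\sqrt{p(m+m^2)}.
\]
Hence $m(1/4-p)\le p$, and $\Prob(N\ge1)\le m\le8p$.
\end{proof}

\begin{lemma}\label{lem:sums}
Let $\xi_1,\dots,\xi_m$, $m\le n$, be i.i.d.\ with $\E|\xi_1|^{20}\le C$. Then $|\sum_k(\xi_k-\E\xi_k)|\le\sqrt n\log n$ with probability $1-O(n^{-4})$.
\end{lemma}

\begin{proof}
Truncating at $n^{1/4}$ changes the sum with probability $O(n^{-4})$ and changes its mean by $o(1)$. By Bernstein's inequality, the truncated sum deviates from its mean by more than $\frac12\sqrt n\log n$ with probability at most $2e^{-c\log^2n}$.
\end{proof}

Let $\Pi$ be the Euclidean projection onto $\B$. If $\psi$ is tame, then $\tilde\psi=\psi\circ\Pi$ is tame, globally $C$-Lipschitz and bounded by $C\sqrt d$. Below, $z,z',z''$ are independent with law $\mathcal N(0,I_d)$.

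\begin{lemma}\label{lem:mgf}
Let $\psi$ be tame and $\Lambda(a)=\log\E e^{\langle a,\psi(z)\rangle}$. Then
\[
0\le\Lambda(a)\le C|a|^2,\qquad|\nabla\Lambda(a)|\le C|a|,\qquad\|\nabla^2\Lambda(a)\|\le Ce^{C|a|^2}.
\]
\end{lemma}

\begin{proof}
Let $|v|=1$. The variable $\langle v,\tilde\psi(z)\rangle$ is centred and has sub-Gaussian norm at most $C$. Also $|\psi(z)-\tilde\psi(z)|\le C|z|1_{z\notin\B}$, and $\Prob(|z|1_{z\notin\B}>r)\le e^{-r^2/8}$ for all $r>0$. So $\langle v,\psi(z)\rangle$ is symmetric with sub-Gaussian norm at most $C$, which gives the first claim. By convexity,
\[
|a|\langle\nabla\Lambda(a),v\rangle\le\Lambda(a+|a|v)-\Lambda(a)\le C|a|^2.
\]
This gives the second claim. Finally, $\langle v,\nabla^2\Lambda(a)v\rangle\le\E[\langle v,\psi(z)\rangle^2e^{\langle a,\psi(z)\rangle}]$, and the Cauchy--Schwarz inequality gives the third.
\end{proof}

\begin{lemma}\label{lem:tails}
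Let $\psi$ be tame, $\|A\|\le K$ and $d^{-1}\E\langle A\psi(z),\psi(z')\rangle^2\le\beta^2$. Put $S=d^{-1/2}\langle A\tilde\psi(z),\tilde\psi(z')\rangle$. For each $0\le s\le\beta^2d^{1/5}$, with probability at least $1-e^{-\sqrt d/2}$,
\[
\Prob(S>s\mid z')\le\exp\Big(-(1-o(1))\frac{s^2}{2\beta^2}\Big).
\]
The same holds conditionally on $z$.
\end{lemma}

\begin{proof}
Since $|S|\le C\sqrt d$ and $\Prob(z\notin\B)\le e^{-d/2}$, we have $\E S^2\le\beta^2+o(1)$. Let $0\le t\le d^{1/5}$, and put
\[
m(t)=\E e^{tS}\ge1,\qquad g_t(z')=\log\E[e^{tS}\mid z'].
\]
The function $g_t$ is the log-moment generating function of $\tilde\psi(z)$ at the point $tA^\T\tilde\psi(z')/\sqrt d$. This point has norm at most $Ct$ and is $Ct/\sqrt d$-Lipschitz in $z'$. By Lemma \ref{lem:mgf}, $g_t$ is $\kappa$-Lipschitz with $\kappa=Ct^2/\sqrt d=o(1)$, and $m(2t)\le e^{Ct^2}$. The Poincar\'e inequality gives $\operatorname{Var}e^{g_t}\le\kappa^2(\operatorname{Var}e^{g_t}+m(t)^2)$. Therefore
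\begin{equation}\label{eq:var}
\operatorname{Var}e^{g_t}=o(m(t)^2).
\end{equation}

For Lipschitz $f_1,f_2$ and $z'_u=uz'+\sqrt{1-u^2}\,z''$, the Gaussian covariance identity (see \cite{Chatterjee}) states that
\[
\operatorname{Cov}(f_1(z'),f_2(z'))=\int_0^1\E\langle\nabla f_1(z'_u),\nabla f_2(z')\rangle\,\mathrm{d}u.
\]
Let $J$ be the Jacobian of $\tilde\psi$, let $a=A\tilde\psi(z)/\sqrt d$, and set
\[
\Gamma=\int_0^1\langle J(z'_u)^\T a,J(z')^\T a\rangle\,\mathrm{d}u.
\]
Since $\E[S\mid z]=0$, the identity yields $\E\Gamma=\E S^2$ and $m'(t)=t\,\E[e^{tS}\Gamma]$.

We have $|\Gamma|\le C$, and $\Gamma$ is $C/\sqrt d$-Lipschitz in $z$. Thus $\bar\Gamma=\E[\Gamma\mid z',z'']$ satisfies $\Prob(|\Gamma-\bar\Gamma|>d^{-1/4})\le2e^{-c\sqrt d}$. By the Cauchy--Schwarz inequality,
\[
\E\big[e^{tS}|\Gamma-\bar\Gamma|\big]\le d^{-1/4}m(t)+Ce^{Ct^2-c\sqrt d}=o(m(t)).
\]
By \eqref{eq:var}, $\E[e^{tS}\bar\Gamma]=\E[e^{g_t}\bar\Gamma]=m(t)(\E S^2+o(1))$. These estimates are uniform in $t$, so integration gives $\log m(t)\le(\beta^2+o(1))t^2/2$.

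By Jensen's inequality, $\E g_t\le\log m(t)$. Hence, with probability at least $1-e^{-\sqrt d/2}$,
\[
g_t\le\log m(t)+\kappa d^{1/4}\le(\beta^2+o(1))t^2/2.
\]
Markov's inequality with $t=s/\beta^2$ proves the claim. Replacing $A$ by $A^\T$ exchanges $z$ and $z'$.
\end{proof}

\section{Notation for the proofs}
We write $\lambda=\sqrt{\log n}$ throughout. The following notation is used under the hypotheses of Theorem \ref{thm:upper}.
\begin{enumerate}
\item We put $\tau=\exp((\beta+\eps/8)\lambda)$, $\theta=\tau\sqrt{d/n}$ and $\rho=\theta+\lambda/\sqrt d$. The function $u-(2\beta+\eps/2)\sqrt u$ is increasing for large $u$. For large $d$ it exceeds $\log d$ at $u=\log d+(2\beta+\eps)\sqrt{\log d}$. So \eqref{eq:range} implies $\log(n/d)\ge(2\beta+\eps/2)\lambda$, and consequently
\begin{equation}\label{eq:small}
\theta\le e^{-\eps\lambda/8},\qquad\rho\lambda=o(1).
\end{equation}

\item We set $\mathcal W=\{w\in[0,\tau^2]^n:\sum_jw_j^2\le n\}$ and
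\[
N_v(X)=\sup_{w\in\mathcal W}\Big(\frac1n\sum_jw_j\langle x_j,v\rangle^2\Big)^{1/2},\qquad\|X\|_*=\sup_{|v|=1}N_v(X).
\]
Since $\one\in\mathcal W$, we have $\|X\|\le\sqrt n\,\|X\|_*$.

\item A configuration $X$ is \emph{$R$-regular} for a given head if:
\begin{enumerate}[(R1)]
\item $\|X\|_*\le R$ and $\max_i|x_i|\le R\sqrt d$;
\item every row and every column $w$ of $W(X)$ satisfies
\[
\max_jw_j\le\tau^2,\qquad\sum_jw_j^4\le Rn,\qquad\#\{j:w_j>\tau\}\le\frac{\sqrt n}{\tau^2};
\]
\item $\|P(X)-U\|\le R/\sqrt d$.
\end{enumerate}
We only use values $R\le C$. Under (R2), the rows and columns of $W$ lie in $C\mathcal W$. So do those of the matrix with entries $\min(W_{ij},\tau)^2$.

\item A Borel set $\Omega\subset\R^{n\times d}$ is \emph{symmetric} if it is invariant under row permutations and under $Z\mapsto-Z$. Each of (R1)--(R3) defines a symmetric set.

\item Let $Z\mapsto X$ be a continuous odd map that commutes with row permutations, and write $X'$ for its value at $Z'$. The map is \emph{admissible at layer $\ell$} if there is a symmetric set $\Omega\subset\B^n$ of probability $1-o(1)$ such that, for all $Z,Z'\in\Omega$ and all $i$,
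\begin{align}
\|X-X'\|_\Fr&\le C\|Z-Z'\|_\Fr,\label{eq:adm1}\\
|x_i-x_i'|&\le C|z_i-z_i'|+C\theta\|Z-Z'\|_\Fr,\label{eq:adm2}\\
\E\big[\|X-Y_\ell\|_\Fr^2;\,\Omega\big]&\le Cd^2.\label{eq:adm3}
\end{align}
By Proposition \ref{prop:mf}, $Y_\ell$ is admissible at layer $\ell$ with $\Omega=\B^n$.
\end{enumerate}

\section{Proofs for the upper bound}\label{app:upper}

\subsection{The mean-field particles}\label{app:mf}
\begin{proof}[Proof of Proposition \ref{prop:mf}]
The map $\psi_0$ is tame. Suppose that $\psi_\ell$ is tame. Then $\Lambda_\ell$ is finite and even, so
\[
y\mapsto y+\sqrt d\sum_hV_{\ell h}\nabla\Lambda_\ell(A_{\ell h}y/\sqrt d)
\]
is odd. By Lemma \ref{lem:mgf}, this map is bounded by $C|y|$, and its Jacobian is bounded by a constant on the ball $|y|\le C\sqrt d$. Composing it with $\psi_\ell$ and $\phi_\ell$ shows that $\psi_{\ell+1}$ is tame.
\end{proof}

\begin{lemma}\label{lem:sampling}
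Let Assumption \ref{ass} hold and let $d\le n\le\exp(d^{1/3})$. There is a symmetric set $\mathcal D_\ell$ of probability $1-o(1)$ such that
\[
\E\big[\|\mathcal T_\ell(Y_\ell)-Y_{\ell+1}\|_\Fr^2;\,\mathcal D_\ell\big]\le Cd^2.
\]
\end{lemma}

\begin{proof}
Let $\mathcal D_\ell$ be the set of $Z\in\B^n$ for which all row sums of $W(Y_\ell)$ are at least $n/6$, for every head. Fix a head and drop the indices $\ell,h$. Condition on $z_i\in\B$ and put $a=Ay_i/\sqrt d$, so that $|a|\le C$.

The logits $\langle a,y_j\rangle$, $j\ne i$, are independent, centred and sub-Gaussian by Lemma \ref{lem:mgf}. Their average is below $-1$ with probability at most $e^{-cn}$. Otherwise Jensen's inequality bounds the row sum from below by $(n-1)/e\ge n/6$. Hence $\Prob(\mathcal D_\ell)=1-o(1)$.

Next,
\[
\sum_jP_{ij}y_j-\nabla\Lambda(a)=\frac{\sum_jW_{ij}(y_j-\nabla\Lambda(a))}{\sum_jW_{ij}}.
\]
In the numerator, the terms with $j\ne i$ are conditionally independent and centred. Their second moments are at most $Cd$, by the Cauchy--Schwarz inequality and Lemma \ref{lem:mgf}. The term $j=i$ has norm at most $C\sqrt d$, because $W_{ii}\le1$ by Assumption \ref{ass}(iii). So the second moment of the left-hand side on $\mathcal D_\ell$ is at most $Cd/n$. Multiply by $d$, sum over $i$ and $h$, and use that $\phi_\ell$ is Lipschitz.
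\end{proof}

\begin{lemma}\label{lem:weights}
Under the hypotheses of Theorem \ref{thm:upper}, with high probability, the off-diagonal entries $w_j$ of every row and every column of $W^{\ell h}(Y_\ell)$ satisfy
\[
\max_jw_j\le\tau^2/e,\qquad\sum_jw_j^4\le Cn,\qquad\#\{j:w_j>\tau/e\}\le\sqrt n/\tau^2.
\]
\end{lemma}

\begin{proof}
Since $Z\in\B^n$ with high probability, we may replace $\psi_\ell$ by $\tilde\psi_\ell$. Given $z_i$, the off-diagonal entries of row $i$ are i.i.d., and so are those of column $i$. Their $80$th moments are bounded by Lemma \ref{lem:mgf}. Lemma \ref{lem:sums} therefore gives the second bound.

Apply Lemma \ref{lem:tails} with $s=2\log\tau-1$ and with $s=\log\tau-1$. Both values are $O(d^{1/6})$. Outside an event of probability $4ne^{-\sqrt d/2}$, for all rows and columns,
\[
\Prob(w_j>\tau^2/e\mid z_i)\le n^{-2-c},\qquad\Prob(w_j>\tau/e\mid z_i)\le n^{-1/2-c}.
\]
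A union bound gives the first claim. For the third, put $k=\sqrt n/\tau^2=n^{1/2-o(1)}$. The conditional probability that the count exceeds $k$ is at most $(en^{1/2-c}/k)^k=o(1/n)$.
\end{proof}

\subsection{Stability of one layer}
The next two lemmas are deterministic. For two configurations $X,X'$ we write $\Delta=X-X'$, with rows $\Delta_i$, and $S'=S(X')$, and similarly $W'$ and $P'$.

\begin{lemma}\label{lem:logits}
Let $X,X'$ satisfy (R1). Let $w\in\R^{n\times n}$ have all its rows and columns in $C\mathcal W$. Then
\begin{align}
\frac dn\sum_{i,j}w_{ij}(S_{ij}-S'_{ij})^2&\le C\|\Delta\|_\Fr^2,\label{eq:all}\\
\frac dn\sum_jw_{ij}(S_{ij}-S'_{ij})^2&\le C|\Delta_i|^2+C\theta^2\|\Delta\|_\Fr^2.\label{eq:row}
\end{align}
Moreover, $S^t=tS+(1-t)S'$ satisfies $\sum_{j\ne i}e^{S^t_{ij}}\ge cn$ for all $i$ and $t\in[0,1]$.
\end{lemma}

\begin{proof}
We have $\sqrt d\,(S_{ij}-S'_{ij})=\langle A\Delta_i,x_j\rangle+\langle x_i',A^\T\Delta_j\rangle$. The definition of $\|\cdot\|_*$ gives
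\[
\sum_jw_{ij}\langle A\Delta_i,x_j\rangle^2\le Cn|\Delta_i|^2,\qquad\sum_iw_{ij}\langle x_i',A^\T\Delta_j\rangle^2\le Cn|\Delta_j|^2.
\]
Summation proves \eqref{eq:all}. For \eqref{eq:row}, replace the second estimate by
\[
\sum_jw_{ij}\langle x_i',A^\T\Delta_j\rangle^2\le C\tau^2d\,\|\Delta\|_\Fr^2=Cn\theta^2\|\Delta\|_\Fr^2.
\]
Finally, $\sum_jS_{ij}^2\le K^2|x_i|^2\|X\|^2/d\le Cn$, and likewise for $S'$. So the average of $S^t_{ij}$ over $j\ne i$ is at least $-C$, and Jensen's inequality gives the last claim.
\end{proof}

\begin{lemma}\label{lem:stable}
If $X,X'$ are $R$-regular for all heads of layer $\ell$, then
\[
\|\mathcal T_\ell(X)-\mathcal T_\ell(X')\|_\Fr\le C\|\Delta\|_\Fr,\qquad|\mathcal T_\ell(X)_i-\mathcal T_\ell(X')_i|\le C|\Delta_i|+C\theta\|\Delta\|_\Fr.
\]
\end{lemma}

\begin{proof}
The layer applies $\phi_\ell$ to the rows of
\[
X+UX\Big(\sqrt d\sum_hV_{\ell h}\Big)^\T+\sum_h\sqrt d\,(P^{\ell h}-U)XV_{\ell h}^\T.
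\]
The first two terms satisfy both bounds, since $\|U\|=1$ and the rows of $U\Delta$ have norm at most $n^{-1/2}\|\Delta\|_\Fr\le\theta\|\Delta\|_\Fr$. It remains to consider $b(X)=\sqrt d\,(P-U)X$ for one head. We have
\[
b(X)-b(X')=\sqrt d\,(P'-U)\Delta+\sqrt d\,(P-P')X.
\]
By (R3), the first summand has Frobenius norm at most $R\|\Delta\|_\Fr$. By (R2) and the lower bound on row sums, the rows of $P'-U$ have norm at most $C/\sqrt n$. So each row of the first summand has norm at most $C\sqrt{d/n}\,\|\Delta\|_\Fr\le C\theta\|\Delta\|_\Fr$.

For the second summand, fix $i$ and let $p^t$ be row $i$ of the attention matrix with logits $S^t$. Put $w=W+W'$. Convexity of the exponential and Lemma \ref{lem:logits} give $p^t_j\le Cw_{ij}/n$. For $|v|=1$, the derivative of $\sum_jp^t_j\langle x_j,v\rangle$ in $t$ is the covariance of $\langle x_j,v\rangle$ and $S_{ij}-S'_{ij}$ under $j\sim p^t$. Its square is at most
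\[
\sum_jp^t_j\langle x_j,v\rangle^2\cdot\sum_jp^t_j(S_{ij}-S'_{ij})^2\le\frac Cn\sum_jw_{ij}(S_{ij}-S'_{ij})^2,
\]
where we used $\|X\|_*\le R$. Integrating over $t$ and maximising over $v$ gives
\[
d\,\big|((P-P')X)_i\big|^2\le C\,\frac dn\sum_jw_{ij}(S_{ij}-S'_{ij})^2.
\]
Now apply \eqref{eq:all} and \eqref{eq:row}.
\end{proof}

\subsection{A priori bounds}
\begin{lemma}\label{lem:regular}
Let $X$ be admissible at layer $\ell$, put $Y=Y_\ell$, and fix a head of this layer. With high probability, $X$ is $C$-regular and
\[
\max_{i\ne j}|S_{ij}(X)-S_{ij}(Y)|\le C\rho\lambda.
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the set in the definition of admissibility, and put $\delta_i=x_i-y_i$.

\smallskip
\noindent\textbf{Step 1: condition (R1).}
Let $|v|=1$. The function $\langle x_j,v\rangle$ is odd and $C$-Lipschitz on the symmetric set $\Omega$. Its conditional mean vanishes, so Lemma \ref{lem:conc} gives $\E[\langle x_j,v\rangle^4\mid\Omega]\le C$. By the Cauchy--Schwarz inequality, $N_v(X)^4\le n^{-1}\sum_j\langle x_j,v\rangle^4$. Hence $\E[N_v(X)\mid\Omega]\le C$.

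The function $N_v$ is a seminorm in $X$ and is bounded by $\tau\|X\|_\Fr/\sqrt n$. Since $\tau/\sqrt n=\theta/\sqrt d$, it is $C/\sqrt d$-Lipschitz as a function of $Z\in\Omega$. Apply Lemma \ref{lem:conc} with $r=3\sqrt d$ at the at most $5^d$ points of a $1/2$-net. As $N_v$ is also a seminorm in $v$, $\|X\|_*$ is at most twice its maximum over the net. Thus $\|X\|_*\le C$ with high probability. The same holds for $Y$.

The function $|\delta_i|$ is $C$-Lipschitz on $\Omega$. By \eqref{eq:adm3} and permutation symmetry, its conditional mean is at most $Cd/\sqrt n\le C\theta\sqrt d$. Lemma \ref{lem:conc} with $r=3\lambda$ gives $\max_i|\delta_i|\le C\rho\sqrt d$ with high probability. Therefore the symmetric set
\[
\Omega'=\Omega\cap\big\{\|X\|_*\le C,\ \|Y\|_*\le C,\ \max_i|\delta_i|\le C\rho\sqrt d\big\}
\]
has probability $1-o(1)$. Since $|y_i|\le C\sqrt d$ on $\B^n$, both $X$ and $Y$ satisfy (R1) on $\Omega'$.

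\smallskip
\noindent\textbf{Step 2: the logits and condition (R2).}
We have
\begin{equation}\label{eq:split}
S_{ij}(X)-S_{ij}(Y)=d^{-1/2}\langle A\delta_i,x_j\rangle+d^{-1/2}\langle A^\T\delta_j,y_i\rangle.
\end{equation}
Call the first term $f_{ij}$. Fix $i$ and a value of $z_i$ that is not bad for $\Omega'$, in the sense of Lemma \ref{lem:sections}. The corresponding section of $\Omega'$ has conditional probability at least $1/2$.

On this section $y_i$ is constant. By \eqref{eq:adm2}, $\delta_i$ is therefore $C\theta$-Lipschitz in the remaining rows. For two points of the section,
\[
|f_{ij}-f'_{ij}|\le\frac K{\sqrt d}\big(|\delta_i-\delta'_i|\,|x_j|+|\delta'_i|\,|x_j-x'_j|\big)\le C\rho\|Z-Z'\|_\Fr.
\]
Furthermore, $\sum_jf_{ij}^2\le K^2|\delta_i|^2\|X\|^2/d\le C\rho^2n$. The section is invariant under permutations that fix $i$. So for each $j\ne i$, the mean of $f_{ij}^2$ over the section is at most $C\rho^2$. Lemma \ref{lem:conc} with $r=3\lambda$, followed by integration over $z_i$, gives
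\[
\Prob\big(Z\in\Omega',\ z_i\text{ is not bad},\ |f_{ij}|>C\rho\lambda\big)\le2n^{-9/2}.
\]
By Lemma \ref{lem:sections}, with high probability no row is bad. A union bound then gives $\max_{i\ne j}|f_{ij}|\le C\rho\lambda$. The second term in \eqref{eq:split} is treated in the same way, conditioning on $z_j$ and using $Y$ in place of $X$.

By \eqref{eq:small}, the off-diagonal logits of $X$ and $Y$ differ by at most one for large $d$. Lemma \ref{lem:weights} and $W_{ii}\le1$ now imply (R2) for $X$ with high probability. Let $\Omega''\subset\Omega'$ be the symmetric set on which (R2) holds.

\smallskip
\noindent\textbf{Step 3: condition (R3).}
Put $F_{ij}=\min(W_{ij},\tau)$. For $Z,Z'\in\Omega''$,
\[
|F_{ij}-F'_{ij}|\le\max(F_{ij},F'_{ij})\,|S_{ij}-S'_{ij}|.
\]
Applying \eqref{eq:all} with $w_{ij}=F_{ij}^2+(F'_{ij})^2$, and then \eqref{eq:adm1}, gives
\[
\|F-F'\|_\Fr\le C\sqrt{n/d}\,\|Z-Z'\|_\Fr.
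\]
So $\langle u,Fv\rangle$ is $C\sqrt{n/d}$-Lipschitz on $\Omega''$ for unit vectors $u,v\in\R^n$. Apply Lemma \ref{lem:conc} with $r=4\sqrt n$ to the at most $81^n$ pairs from a $1/4$-net. With high probability,
\[
\big\|F-\E[F\mid\Omega'']\big\|\le Cn/\sqrt d.
\]
By permutation symmetry, $\E[F\mid\Omega'']=\alpha\one\one^\T+\alpha'I$. Here $0\le\alpha\le C$ by (R2), and $|\alpha'|\le C$ because $0\le F_{ii}\le1$. Also by (R2), the nonnegative matrix $W-F$ has row and column sums at most $\sqrt n$. Hence $\|W-F\|\le\sqrt n\le n/\sqrt d$. Altogether,
\[
W=\alpha\one\one^\T+G,\qquad\|G\|\le Cn/\sqrt d.
\]
Let $D$ be the diagonal matrix of row sums of $W$. Lemma \ref{lem:logits} gives $\|D^{-1}\|\le C/n$. Since $PU=U$ and $\one^\T(I-U)=0$,
\[
P-U=P(I-U)=D^{-1}G(I-U).
\]
Thus $\|P-U\|\le C/\sqrt d$.
\end{proof}

\subsection{Proof of the mean-field limit}
\begin{proof}[Proof of Theorem \ref{thm:upper} and Proposition \ref{prop:apriori}]
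Every map $Z\mapsto X_\ell$ is continuous and odd and commutes with row permutations. We show by induction that $X_\ell$ is admissible at layer $\ell$. This holds for $X_0=Y_0$.

Suppose that it holds for $X_\ell$, with a set $\Omega_\ell$. Let $\Omega_{\ell+1}$ be the subset of $\Omega_\ell\cap\mathcal D_\ell$ on which $X_\ell$ and $Y_\ell$ are $C$-regular for all heads of layer $\ell$. This set is symmetric. It has probability $1-o(1)$ by Lemma \ref{lem:regular}, applied to $X_\ell$ and to $Y_\ell$.

For $Z,Z'\in\Omega_{\ell+1}$, Lemma \ref{lem:stable} applied to $X_\ell$ and $X'_\ell$ gives \eqref{eq:adm1} and \eqref{eq:adm2} for $X_{\ell+1}$. Applied to $X_\ell$ and $Y_\ell$, it gives
\[
\|X_{\ell+1}-Y_{\ell+1}\|_\Fr\le C\|X_\ell-Y_\ell\|_\Fr+\|\mathcal T_\ell(Y_\ell)-Y_{\ell+1}\|_\Fr\qquad\text{on }\Omega_{\ell+1}.
\]
Together with Lemma \ref{lem:sampling}, this proves \eqref{eq:adm3}. There are at most $K$ steps, so all constants depend only on $K,\beta,\eps$.

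Proposition \ref{prop:apriori} now follows from Lemma \ref{lem:regular}. Finally, $\|X_L-Y_L\|_\Fr$ is $C$-Lipschitz on $\Omega_L$, and its conditional mean is at most $Cd$. Lemma \ref{lem:conc} with $r=d$ shows that it is at most $Cd$ with high probability. Division by $\sqrt{nd}$ proves the theorem.
\end{proof}

\section{Proofs for the two-layer example}\label{app:lower}
Here $S,W,P$ refer to the first head of \eqref{eq:example}, evaluated at $Z$. We put $Q=P-U$ and $a_i=-\beta z_i/\sqrt d$. Then $S_{ij}=\langle a_i,z_j\rangle$ is symmetric, and the tokens after one layer are
\[
u_i=x_{1,i}=z_i+\gamma\sqrt d\sum_kQ_{ik}z_k.
\]

\subsection{The first layer}
\begin{proof}[Proof of Proposition \ref{prop:one}]
The upper bound follows from Lemma \ref{lem:sampling} with $\ell=0$ and Markov's inequality.

For the lower bound, condition on $z_i$ and on row $i$ of $S$. The component of $u_i-y_{1,i}=u_i+z_i$ orthogonal to $z_i$ is then an isotropic centred Gaussian vector in $d-1$ dimensions, with coordinate variance $\gamma^2d\sum_{k\ne i}Q_{ik}^2$. Since $|a_i|\to\beta$ in probability, the law of large numbers gives $n\sum_{k\ne i}Q_{ik}^2\to e^{\beta^2}-1$ in probability. So each $i$ satisfies $|u_i-y_{1,i}|^2\ge cd^2/n$ with high probability. By Markov's inequality, with high probability at least half of the indices do so.
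\end{proof}

From now on $d\le n\le d\exp(2\beta\sqrt{\log d})$, so that $n=d^{1+o(1)}$. We write $\tO(x)$ for a quantity of norm at most $Cx\log^Cn$.

\begin{lemma}\label{lem:expansion}
With high probability, for all $i\ne j$,
\[
\tfrac12\sqrt d\le|u_i|\le C\sqrt d,\qquad S_{ij}(X_1)=4e^{-\beta^2/2}\,\frac dn\,e^{S_{ij}}+\tO(1).
\]
\end{lemma}

\begin{proof}
Fix $i\ne j$. Each estimate below fails with probability $O(n^{-4})$, so a union bound over pairs will finish the proof. Condition on $z_i,z_j$ with
\[
|z_i|^2=d+\tO(\sqrt d),\qquad|z_j|^2=d+\tO(\sqrt d),\qquad|\langle z_i,z_j\rangle|\le C\lambda\sqrt d.
\]
Then $W_{ij}=n^{o(1)}$, $|a_i|^2=\beta^2+\tO(d^{-1/2})$ and $\langle a_i,a_j\rangle=\tO(d^{-1/2})$.

For $k\ne i,j$, write $z_k=\zeta_k+\zeta_k^\perp$, where $\zeta_k$ is the projection onto the plane spanned by $z_i$ and $z_j$. Rows $i$ and $j$ of $Q$ do not depend on the $\zeta_k^\perp$. The variables $\omega_{ik}=\exp(\langle a_i,\zeta_k\rangle-|a_i|^2/2)$ satisfy
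\[
\E\omega_{ik}=1,\qquad\E\,\omega_{ik}\zeta_k=a_i,\qquad\E\omega_{ik}^2=e^{|a_i|^2},\qquad\E\,\omega_{ik}\omega_{jk}=e^{\langle a_i,a_j\rangle}.
\]
By Lemma \ref{lem:sums}, the averages of these variables and of $\zeta_k$ over $k\ne i,j$ are within $\tO(n^{-1/2})$ of their expectations. In particular,
\[
\sum_kW_{ik}=ne^{|a_i|^2/2}\big(1+\tO(n^{-1/2})\big).
\]
Writing $\sum'$ for sums over $k\ne i,j$, we obtain
\begin{equation}\label{eq:Q}
\begin{gathered}
\sum\nolimits'Q_{ik}\zeta_k=a_i+\tO(n^{-1/2}),\qquad n\sum\nolimits'Q_{ik}^2\le C,\\
n\sum\nolimits'Q_{ik}Q_{jk}=e^{\langle a_i,a_j\rangle}-1+\tO(n^{-1/2})=\tO(d^{-1/2}).
\end{gathered}
\end{equation}
The same holds with $i$ and $j$ exchanged.

We have $\gamma\sqrt d\,a_i=-2z_i$, $|Q_{ii}|\le C/n$ and $n\ge d$. The projection of $u_i$ onto the plane is therefore
\[
-z_i+\gamma\sqrt d\,P_{ij}z_j+\tO(1).
\]
The middle term has norm at most $n^{o(1)}$, so the projection has norm $(1+o(1))\sqrt d$. The inner product of the projections of $u_i$ and $u_j$ is
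\[
-\gamma\sqrt d\,\big(P_{ij}|z_j|^2+P_{ji}|z_i|^2\big)+\tO(\sqrt d)=-2\gamma e^{-\beta^2/2}\,\frac{d^{3/2}}n\,W_{ij}+\tO(\sqrt d).
\]
Given all $\zeta_k$, the components of $u_i$ and $u_j$ orthogonal to the plane consist of $d-2$ independent pairs of centred Gaussian coordinates. By \eqref{eq:Q}, these have variances at most $C$ and covariance $\tO(d^{-1/2})$. By Bernstein's inequality, the two components have norm at most $C\sqrt d$ and inner product $\tO(\sqrt d)$. It remains to use $S_{ij}(X_1)=-\beta\langle u_i,u_j\rangle/\sqrt d$ and $\beta\gamma=2$.
\end{proof}

\subsection{The second layer}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
We work on the event of Lemma \ref{lem:expansion}, and assume also that $|z_i|=(1+o(1))\sqrt d$ for all $i$. Call row $i$ \emph{peaked} if there is $j\ne i$ with
\[
S_{ij}\ge\log(n/d)+\eps\lambda/2\qquad\text{and}\qquad S_{ij}\ge S_{ik}+\lambda^{-2}\quad\text{for all }k\ne i,j.
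\]
For a peaked row and $k\ne i,j$, Lemma \ref{lem:expansion} gives, for large $d$,
\[
S_{ij}(X_1)-S_{ik}(X_1)\ge c\lambda^{-2}e^{\eps\lambda/2}-C\log^Cn\ge2\log n.
\]
The same bound holds for $k=i$, since $S_{ii}(X_1)\le0$. Hence $P_{ij}(X_1)\ge1-1/n$.

Lemma \ref{lem:expansion} also gives $\langle u_k,u_l\rangle\le C\sqrt d\log^Cn$ for $k\ne l$. So the mean $\bar u$ of the $u_k$ satisfies $|\bar u|=o(\sqrt d)$. For a peaked row it follows that $x_{2,i}=\gamma\sqrt d\,u_j+o(d)$. Since $|u_j|\ge\sqrt d/2$ and $y_{2,i}=z_i$,
\begin{equation}\label{eq:far}
|x_{2,i}-y_{2,i}|\ge cd.
\end{equation}
It remains to count the peaked rows.

\smallskip
\noindent\textbf{Part (i).}
Here $\log(n/d)\le(2\beta-\eps)\lambda$. Let $\eta=\min\{\eps/2,\beta/10\}$ and $s=(2-\eta/(2\beta))\lambda$. Let $N$ be the number of pairs $i<j$ with
\[
\frac{\langle z_i,z_j\rangle}{|z_i|\,|z_j|}\le-\frac s{\sqrt d}.
\]
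By rotation invariance these events are pairwise independent, so $\operatorname{Var}N\le\E N$. With $g\sim\mathcal N(0,I_d)$, each has probability at least
\[
\Prob\big(g_1\le-(1+d^{-1/4})s\big)-\Prob\big(|g|>(1+d^{-1/4})\sqrt d\big)=n^{-(2-\eta/(2\beta))^2/2+o(1)}.
\]
By Chebyshev's inequality, $N\ge n^c$ with high probability. Every counted pair satisfies
\[
S_{ij}\ge(2\beta-\eta)\lambda\ge\max\{\log(n/d)+\eps\lambda/2,\ 1.9\beta\lambda\}.
\]
Given $z_i$, the off-diagonal logits of row $i$ are independent centred Gaussians with variance $\beta^2+o(1)$. So the probability that some row has two of them above $1.8\beta\lambda$ is at most $n^{3-3.24+o(1)}+o(1)=o(1)$. With high probability, the counted pairs are thus disjoint and their rows are peaked. By \eqref{eq:far},
\[
\Err_2^2\ge c\,N\,\frac dn\ge n^{c-o(1)},
\]
which proves (i).

\smallskip
\noindent\textbf{Part (ii).}
Here $\log(n/d)\le(\sqrt2\beta-\eps)\lambda$. We use two classical facts about $m$ independent standard normal variables \cite[Chapters 1 and 2]{LLR}. Their maximum divided by $\sqrt{2\log m}$ tends to one in probability. The gap between the two largest, multiplied by $\sqrt{2\log m}$, converges in law to an exponential variable. Applying these facts conditionally on $z_i$ shows that each row is peaked with probability $1-o(1)$. By Markov's inequality, with high probability all but $o(n)$ rows are peaked. This proves (ii).
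\end{proof}

\end{document}
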